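# A short proof of the asymptotic normality of the median heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median heuristic sets the bandwidth of a radial kernel from the median of the squared distances between observations. Garreau, Jitkrittum and Kanagawa showed that this median is asymptotically normal when the data pool samples from two distributions, as in a kernel two-sample test. We give a proof of about one page under the same hypotheses, with no Hoeffding decomposition and no limit theorem for $U$-statistics. An elementary variance inequality reduces the problem to counting the neighbours of a single observation, and the central limit theorem for i.i.d. variables finishes the argument. We also correct the limiting variance, which is misstated in the original result.

## 1. Introduction

A kernel method built on a radial kernel $k(x,y)=f(\|x-y\|/\nu)$ needs a value for the bandwidth $\nu$. A common default is $\nu=\sqrt{H_n/2}$, where $H_n$ is the median of the squared distances between the $n$ observations. This rule is known as the *median heuristic*. In the kernel two-sample test (Gretton et al., 2012) it is applied to the union of two samples, so the distances are neither independent nor identically distributed.

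The main result of Garreau, Jitkrittum and Kanagawa (2017, Prop. 3.2), cited below as GJK, is that $H_n$ is asymptotically normal in this setting. Their proof splits the empirical distribution function of the distances into three $U$-statistics and writes a Hoeffding decomposition for each. Two combinatorial lemmas control the remainders, and the linear terms are then regrouped. A second pass through the decomposition handles a shift of order $n^{-1/2}$ in the threshold. For i.i.d. data, Mayer (2009) has a shorter argument, which rests on the Berry–Esseen theorem for $U$-statistics.

Our purpose is to prove the result without these tools. We subtract a fixed sum of independent variables from the empirical distribution function, and bound the variance of the difference one observation at a time. The part that involves a given observation is the *fraction of the other points in a ball around it, minus the mass of a nearly identical ball*. Once the centre is fixed, this fraction is an average of independent Bernoulli variables, so the difference is small. This one estimate handles the dependence, the two populations and the moving threshold.

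Section 2 fixes the notation. Section 3 states the results, sketches the proofs and compares them with earlier ones. Section 4 gives two examples, one of which shows that the variance printed in GJK has to be corrected. Appendices A and B contain the complete proof.

## 2. Setting

Let $P$ and $Q$ be probability distributions on $\mathbb R^d$, and let $X\sim P$ and $Y\sim Q$. Convergence in law is written $\xrightarrow{\mathcal L}$, and $\mathcal N(0,0)$ is the point mass at $0$. Unless stated otherwise, $O(1/n)$ is a quantity whose modulus is at most an absolute constant divided by $n$.

For each $n\ge2$ we observe $X_{n,1},\dots,X_{n,n}$, abbreviated to $X_1,\dots,X_n$.

**Assumption 2.1 (Split sample).** The variables $X_1,\dots,X_n$ are independent. Those with index $i\le\alpha n$ have law $P$ and the others have law $Q$, where $\alpha\in(0,1)$ does not depend on $n$.

We do not require $\alpha n$ to be an integer.

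### 2.1. Pooled distribution

Put $\mu=\alpha P+(1-\alpha)Q$. Let $J$ be $\{1,\dots,n\}$, possibly with one index removed. The proportion of indices $j\in J$ with $j\le\alpha n$ is within $2/(n-1)$ of $\alpha$. Hence every measurable $\varphi:\mathbb R^d\to[0,1]$ satisfies
$$
\frac1{|J|}\sum_{j\in J}\mathbb E\,\varphi(X_j)=\int\varphi\,d\mu+O(1/n).\tag{1}
$$

For $s\in\mathbb R$, define
$$
g_s(x)=\mu\{y:\|x-y\|^2\le s\},\qquad F(s)=\int g_s\,d\mu .
$$
Thus $F$ is the distribution function of the squared distance between two independent draws from $\mu$. This is the target distribution of GJK: the mixture of the laws of $\|X-X'\|^2$, $\|Y-Y'\|^2$ and $\|X-Y\|^2$ with weights $\alpha^2$, $(1-\alpha)^2$ and $2\alpha(1-\alpha)$, where $X,X'\sim P$ and $Y,Y'\sim Q$ are independent.

### 2.2. Median heuristic

The empirical distribution function of the squared distances is
$$
\widehat F_n(s)=\frac{2}{n(n-1)}\sum_{i<j}\mathbf 1\{\|X_i-X_j\|^2\le s\}.
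$$
Fix $p\in(0,1)$ and set
$$
H_n=\inf\{s:\widehat F_n(s)\ge p\},\qquad m=\inf\{s:F(s)\ge p\}.
$$
The median heuristic is the case $p=1/2$.

## 3. Main results

### 3.1. Variance of a sum over pairs

The dependence between the distances is handled by the following inequality, proved in Appendix A by expanding both sides.

**Lemma 3.1 (Total variance and row variances).** *Let $X_1,\dots,X_n$ be independent. For each set $e\subset\{1,\dots,n\}$ with one or two elements, let $\xi_e$ be a square-integrable function of $(X_i)_{i\in e}$. Then*
$$
\operatorname{Var}\Big(\sum_e\xi_e\Big)\le\sum_{i=1}^n\operatorname{Var}\Big(\sum_{e\ni i}\xi_e\Big).
$$

*Remark 3.1.* The lemma is not new. It is an easy special case of the inequality of Efron and Stein (1981), and the double counting behind it is familiar from the jackknife for dyadic data (see Graham, 2019).

### 3.2. Linear approximation of the empirical distribution function

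We compare $\widehat F_n$ with the sum of independent variables
$$
L_n=\frac2n\sum_{i=1}^n\big(g_m(X_i)-\mathbb E\,g_m(X_i)\big).
$$
The same sum serves for every threshold $s$, and no regularity of $F$ is needed.

**Proposition 3.1 (Linear approximation of $\widehat F_n$).** *Under Assumption 2.1, for all $s\in\mathbb R$,*
$$
n\,\mathbb E\Big[\big(\widehat F_n(s)-F(s)-L_n\big)^2\Big]\le4\,|F(s)-F(m)|+O(1/n).\tag{2}
$$

*Proof (sketch).* Apply Lemma 3.1 to $\frac n2(\widehat F_n(s)-L_n)$. Up to a constant, row $i$ is $G_i-g_m(X_i)$, where $G_i$ is the fraction of the other observations within squared distance $s$ of $X_i$. Given $X_i$, this fraction concentrates around $g_s(X_i)$. Appendix B.1 gives the details.

The row averages $G_i$ go back to Sen (1960), who used them to estimate the variance of a $U$-statistic. Controlling a remainder through its leave-one-out differences is also a known device (see, for instance, Chen and Shao, 2007). Our contribution is to apply it directly at the moving threshold, against a fixed linear term. That term is suggested by the projection of Hoeffding (1948), but we use no projection property.

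### 3.3. Asymptotic normality of the sample median

We can now state the theorem of GJK, for any quantile and with the correct variance.

**Proposition 3.2 (Asymptotic normality of $H_n$).** *Suppose that Assumption 2.1 holds and that $F$ is differentiable at $m$, with $F'(m)\ne0$. Then*
$$
\sqrt n\,(H_n-m)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\sigma^2}{F'(m)^2}\Big),
$$
*where*
$$
\sigma^2=4\alpha\operatorname{Var}g_m(X)+4(1-\alpha)\operatorname{Var}g_m(Y).\tag{3}
$$

Some comments on the statement and on other proofs follow.

- **The variance.** Equation (8) of GJK reads $\sigma^2=\operatorname{Var}g_m(X)+\operatorname{Var}g_m(Y)$ in our notation. The factors $2\sqrt\alpha$ and $2\sqrt{1-\alpha}$ appear in the last display of their Appendix B.1, but are lost when the variances are added. Restoring them gives (3). The hypotheses are unchanged. In particular, no moments or densities are assumed, and $\sigma=0$ is allowed.

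- **The original proof.** This is the only earlier proof we know for the split sample. The bound (2) replaces its three-way splitting, its three Hoeffding decompositions, its two technical lemmas and its separate treatment of the increment $\widehat F_n(m+t/\sqrt n)-\widehat F_n(m)$.

- **The i.i.d. case.** Mayer (2009, Th. 2.1) treats $U$-quantiles of i.i.d. data, including the median interpoint distance, when $\sigma>0$. He handles the moving threshold with the Berry–Esseen theorem of Callaert and Janssen (1978), a much deeper input than those used here.

- **General limit theorems.** Han and Qian (2018, Th. 2.1) prove a central limit theorem for non-identically distributed data and kernels that vary with $n$. When $\sigma>0$, it can be applied to $\widehat F_n(m+t/\sqrt n)$. That route needs a Hoeffding decomposition, a bound on the degenerate part, Lyapunov's theorem for triangular arrays, and a check that the variances converge. None of these steps occurs in our proof, and $\sigma=0$ needs no separate argument.

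*Proof (sketch).* The events $\{H_n\le s\}$ and $\{\widehat F_n(s)\ge p\}$ coincide. This classical inversion (Serfling, 1980, Section 2.3.3) is also used by Mayer and by GJK. At $s=m+t/\sqrt n$, the bound (2) lets us replace $\widehat F_n(s)$ by $F(s)+L_n$, and the ordinary central limit theorem applies to $L_n$. Appendix B.2 gives the details.

## 4. Examples

In both examples $P=Q$ and $p=1/2$.

**Uniform distribution on $[0,1]$.** Here $F(s)=2\sqrt s-s$ on $[0,1]$. Therefore $m=r^2$ with $r=1-1/\sqrt2$, and $F'(m)=1/r-1>0$. The function $g_m(x)=\min(x,r)+\min(1-x,r)$ is continuous and non-constant on $[0,1]$, so $\zeta=\operatorname{Var}g_m(X)>0$. Formula (3) gives $\sigma^2=4\zeta$, in agreement with Mayer (2009). The formula printed in GJK gives $2\zeta$, so the correction is necessary.

**Uniform distribution on the unit circle.** Here $F(s)=\pi^{-1}\arccos(1-s/2)$ on $[0,4]$, so $m=2$ and $F'(m)=1/(2\pi)$. By symmetry $g_m=1/2$ on the circle, and hence $\sigma=0$. The degenerate case therefore occurs under the hypotheses of Proposition 3.2, which gives $\sqrt n(H_n-2)\to0$ in probability.

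## 5. Conclusion and future directions

The asymptotic normality of the median heuristic follows from one second-moment bound and the central limit theorem for i.i.d. variables. The bound uses only independence and (1). Consequently the same proof covers any fixed number of segments, with laws $P_k$ and sizes $\alpha_kn+O(1)$, on taking $\mu=\sum_k\alpha_kP_k$ and $\sigma^2=4\sum_k\alpha_k\operatorname{Var}_{P_k}(g_m)$. The squared distance can also be replaced by any symmetric measurable real function.

Since the constants in (2) do not depend on $d$, $P$, $Q$ or $\alpha$, the bound may be useful when these vary with $n$. We have not pursued that question.

# Appendix

Sections A and B prove the results of Section 3. The only limit theorems they use are the central limit theorem for i.i.d. variables and Slutsky's lemma. Section C is a by-product and is not needed for the main result.

## A. Proof of Lemma 3.1

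The left side equals $\sum_{e,f}\operatorname{Cov}(\xi_e,\xi_f)$ and the right side equals $\sum_{e,f}|e\cap f|\operatorname{Cov}(\xi_e,\xi_f)$. The terms with $|e\cap f|=1$ agree. If $|e\cap f|=0$, the covariance vanishes by independence. If $|e\cap f|=2$, then $e=f$ and the covariance is non-negative. ∎

## B. Proofs of the main results

### B.1. Proof of Proposition 3.1

Set
$$
G_i=\frac1{n-1}\sum_{j\ne i}\mathbf 1\{\|X_i-X_j\|^2\le s\}.
$$
Given $X_i$, this is an average of $n-1$ independent Bernoulli variables. Using (1) for its mean, we get
$$
\mathbb E[G_i\mid X_i]=g_s(X_i)+O(1/n),\qquad \operatorname{Var}(G_i\mid X_i)=O(1/n).\tag{4}
$$

**Mean.** Since $\widehat F_n(s)=\frac1n\sum_iG_i$ and $\mathbb EL_n=0$, equations (4) and (1) give
$$
\mathbb E\big[\widehat F_n(s)-L_n\big]=F(s)+O(1/n).
$$

**Variance.** Apply Lemma 3.1 with
$$
\xi_{\{i,j\}}=\frac{\mathbf 1\{\|X_i-X_j\|^2\le s\}}{n-1},\qquad \xi_{\{i\}}=-g_m(X_i).
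$$
The total $\sum_e\xi_e$ differs from $\frac n2(\widehat F_n(s)-L_n)$ by a constant, and $\sum_{e\ni i}\xi_e=G_i-g_m(X_i)$. Hence
$$
n\operatorname{Var}\big(\widehat F_n(s)-L_n\big)
\le\frac4n\sum_{i=1}^n\mathbb E\big[(G_i-g_m(X_i))^2\big]
=4\int(g_s-g_m)^2\,d\mu+O(1/n),
$$
where the equality again follows from (4) and (1). The function $g_s-g_m$ has constant sign and modulus at most $1$, so
$$
\int(g_s-g_m)^2\,d\mu\le\Big|\int(g_s-g_m)\,d\mu\Big|=|F(s)-F(m)|.
$$
Adding the squared bias to the variance gives (2). ∎

### B.2. Proof of Proposition 3.2

Since $F$ is continuous at $m$, we have $F(m)=p$. Since it is non-decreasing, $F'(m)>0$.

The sum defining $L_n$ consists of two independent blocks of centred, bounded i.i.d. variables. Their laws do not depend on $n$, and the block sizes are $\alpha n+O(1)$ and $(1-\alpha)n+O(1)$. The central limit theorem therefore gives $\sqrt nL_n\xrightarrow{\mathcal L}W\sim\mathcal N(0,\sigma^2)$, with $\sigma^2$ as in (3).

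Fix $t\ne0$ and put $s_n=m+t/\sqrt n$. Then $\sqrt n(F(s_n)-p)\to tF'(m)$, and the right side of (2) at $s=s_n$ tends to $0$. By Slutsky's lemma,
$$
\sqrt n\big(\widehat F_n(s_n)-p\big)\xrightarrow{\mathcal L}W+tF'(m).
$$
Because $t\neq0$, this limit has no atom at $0$, even if $\sigma=0$. Thus
$$
\mathbb P\big(\sqrt n(H_n-m)\le t\big)=\mathbb P\big(\widehat F_n(s_n)\ge p\big)\longrightarrow\mathbb P\big(-W/F'(m)\le t\big).
$$
The distribution functions converge on a dense set, so $\sqrt n(H_n-m)$ converges in law to $-W/F'(m)\sim\mathcal N(0,\sigma^2/F'(m)^2)$. ∎

*Remark B.1.* For $p=1/2$ and an even number of pairs, one may instead define $H_n$ as the mean of the two central squared distances. Then $\{\widehat F_n(s_n)>p\}\subset\{H_n\le s_n\}\subset\{\widehat F_n(s_n)\ge p\}$. The two outer events have the same limiting probability, so the conclusion is unchanged.

## C. Square-integrable kernels

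The same argument gives the auxiliary central limit theorem of GJK (their Prop. 3.1), with the same correction to the variance. Let $h\in L^2(\mu\otimes\mu)$ be symmetric, and put
$$
U_n=\frac2{n(n-1)}\sum_{i<j}h(X_i,X_j),\qquad g(x)=\int h(x,y)\,\mu(dy),\qquad\theta=\int g\,d\mu .
$$
Define $L_n$ and $\sigma^2$ with $g$ in place of $g_m$. In this section, constants may depend on $h$, $P$, $Q$ and $\alpha$.

Since $\alpha P\le\mu$ and $(1-\alpha)Q\le\mu$, the moments $\mathbb E[h(X_i,X_j)^2]$, $i\ne j$, are uniformly bounded. The variables $D_i=\frac1{n-1}\sum_{j\ne i}h(X_i,X_j)-g(X_i)$ therefore satisfy
$$
\mathbb E\operatorname{Var}(D_i\mid X_i)=O(1/n),\qquad
\mathbb E[D_i\mid X_i]=\varepsilon_i\int h(X_i,y)\,(P-Q)(dy),
$$
with constants $|\varepsilon_i|\le2/(n-1)$. So both $\mathbb ED_i$ and $\mathbb E[D_i^2]$ are $O(1/n)$.

It follows that $\mathbb EU_n=\frac1n\sum_i\mathbb E[g(X_i)+D_i]=\theta+O(1/n)$. As in Section B.1, Lemma 3.1 gives $n\operatorname{Var}(U_n-L_n)\le\frac4n\sum_i\mathbb E[D_i^2]\to0$. The central limit theorem for $L_n$ and Slutsky's lemma now yield $\sqrt n(U_n-\theta)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$. ∎
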